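# A Short Proof of the Convergence Rate for Direct Estimation of Density-Derivative-Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of the derivatives of a probability density to the density itself determine its modes and ridges. Sasaki, Kanamori, Hyvärinen, Niu and Sugiyama estimated these ratios by regularized least squares and proved a convergence rate in a reproducing kernel Hilbert space. Their proof splits the sampling error into two parts, one of which is controlled through the convergence of an empirical covariance operator. We show that neither the splitting nor the empirical operator is needed. Using a centering device known from kernel regression, we obtain the theorem from the optimality condition of the estimator, the variance of one sample mean, and a scalar inequality. The proof covers every derivative order and every smoothness exponent. It also gives an explicit mean-square bound for every sample size.

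## 1 Introduction

Many geometric features of a probability density are described by its derivatives. Mode-seeking clustering follows the gradient of the log-density, and density ridge estimation also uses its Hessian. Both are built from the ratios of density derivatives to the density.

Sasaki et al. (2018) proposed the *least-squares density-derivative-ratios* (LSDDR) estimator, which fits such a ratio without estimating the density. For first derivatives, its loss is that of score matching (Hyvärinen, 2005). Their main theorem (Theorem 1 there) gives the convergence rate of LSDDR in the norm of a reproducing kernel Hilbert space (RKHS). Their rates for modes and ridges are deduced from it.

Their proof adapts the analysis of kernel exponential families by Sriperumbudur et al. (2017), in which the sampling error is split into pieces that are bounded separately. Similar decompositions have been used for conditional densities (Arbel and Gretton, 2018) and density ratios (Matsui et al., 2018, Appendix A). Zhou et al. (2020) analyzed first-order ratios under general spectral regularization. Building on that work and on Smale and Zhou (2007), Kang et al. (2026) recently obtained bounds for the closely related kernel Stein estimator, for orders one and two and bounded kernels.

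Here we prove the theorem of Sasaki et al. without splitting the sampling error. At the regularized population solution, the gradient of the empirical objective is an average of independent centered vectors. Its length bounds the distance from that solution to the estimator, so one variance computation is all the probability required.

This centering device is not new. It underlies the RKHS-norm bound of Smale and Zhou (2007) for kernel ridge regression and the stability bounds for support vector machines in Steinwart and Christmann (2008, Chapter 5); see also Marteau-Ferey et al. (2019). The bound on the regularization error is also classical (Engl et al., 1996). Our contribution is to show that these two ideas suffice for the LSDDR theorem under its original moment assumptions. Both steps are proved in full.

Section 2 recalls the estimator. Section 3 reviews the existing proof and states the theorem, and Section 4 concludes. The new proof is in Appendix A.

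## 2 Direct Estimation of Density-Derivative-Ratios

### 2.1 Problem Formulation

Let $x_1,\dots,x_n$ be independent samples from a density $p$ on $\mathcal X\subseteq\mathbb R^D$. Fix a multi-index $j=(j_1,\dots,j_D)$ of order $|j|=j_1+\dots+j_D$, and let $\partial_j$ be the corresponding partial derivative. The function to be estimated is

$$r^*(x):=\frac{\partial_jp(x)}{p(x)}.$$

Since $j$ is fixed, we omit it from the other symbols.

### 2.2 Least-Squares Density-Derivative-Ratios

Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $k$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a deterministic $\lambda>0$, LSDDR is

$$\widehat r:=\operatorname*{argmin}_{r\in\mathcal H}\left[\frac1n\sum_{i=1}^n\left\{r(x_i)^2-2(-1)^{|j|}\partial_jr(x_i)\right\}+\lambda\|r\|^2\right].\tag{1}$$

The average in (1) comes from expanding $\int(r-r^*)^2p\,\mathrm dx$, integrating the cross term by parts, and dropping a constant.

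## 3 Theoretical Analysis of LSDDR

### 3.1 Preliminaries and Notations

Put

$$k_x:=k(\cdot,x),\qquad d_x:=(-1)^{|j|}\partial_jk(\cdot,x),$$

where the derivative acts on $x$. Inside an expectation, $x$ has density $p$. The hypotheses of Sasaki et al. are that $r^*\in\mathcal H$ and that the following hold.

- **(A)** The domain $\mathcal X$ is compact.
- **(B)** The kernel $k$ has continuous derivatives up to order $2|j|$.
- **(C)** Integration by parts is valid: $\int_{\mathcal X}k_x\,\partial_jp(x)\,\mathrm dx=\mathbb E[d_x]$.
- **(D)** The moments $a:=(\mathbb E\|d_x\|^2)^{1/2}$ and $b:=(\mathbb E\|k_x\|^4)^{1/2}$ are finite.

Here (D) is their moment condition with $\epsilon=2$, the value used in their theorem.

We rely on two standard facts. The first is the reproducing property for values and derivatives (Zhou, 2008, Theorem 1). Under (B), $k_x$ and $d_x$ belong to $\mathcal H$, and for all $h\in\mathcal H$,

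$$\langle k_x,h\rangle=h(x),\qquad\langle d_x,h\rangle=(-1)^{|j|}\partial_jh(x).\tag{2}$$

In particular, $\langle k_x,k_y\rangle$ and $\langle d_x,d_y\rangle$ are continuous in $(x,y)$. Hence $k_x$ and $d_x$ are continuous in $x$, and by (D) the vector expectations below exist as Bochner integrals. Also by (2), the objective in (1) is the square of an equivalent Hilbert norm minus a bounded linear functional. It therefore has a unique minimizer, which depends continuously on the sample.

The second fact concerns the operator $C:=\mathbb E[k_x\otimes k_x]$, that is,

$$Ch=\mathbb E[h(x)k_x].$$

Since $\langle g,Ch\rangle=\mathbb E[g(x)h(x)]$, this operator is self-adjoint and non-negative, with norm at most $b$. The functional calculus, which defines the powers $C^\gamma$, gives

$$\|\varphi(C)h\|\le\sup_{t\ge0}|\varphi(t)|\cdot\|h\|\tag{3}$$

for every bounded continuous function $\varphi$ on $[0,\infty)$. We write $\mathcal R(C^\gamma)$ for the range of $C^\gamma$.

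### 3.2 Brief Review of the Existing Proof

This subsection is only for comparison. Sasaki et al. (2018, Appendix A) introduce

$$\widehat C=\frac1n\sum_{i=1}^nk_{x_i}\otimes k_{x_i},\qquad\widehat\xi=\frac1n\sum_{i=1}^nd_{x_i}.$$

A first lemma puts the population and empirical objectives in operator form and identifies their regularized minimizers. With $f=(C+\lambda I)^{-1}Cr^*$, the sampling error is then written as

$$\widehat r-f=(\widehat C+\lambda I)^{-1}\Big\{(\widehat\xi-\widehat Cr^*)+(C-\widehat C)(f-r^*)\Big\}.\tag{4}$$

A second lemma bounds the first term in braces. The other term is handled by a Hilbert–Schmidt estimate of $\widehat C-C$, following Fukumizu et al. (2007). Finally, $f-r^*$ is bounded by a proposition of Sriperumbudur et al., for which one must check that $\mathcal H$ is separable and $C$ is compact.

### 3.3 The Convergence Rate of LSDDR

In the following theorem, (6) is the result of Sasaki et al., and (5) is the finite-sample bound from which we derive it.

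**Theorem 1.** *Assume (A)–(D), and let $r^*\in\mathcal R(C^\gamma)$ for some $\gamma>0$. Put $\beta:=\min\{\gamma,1\}$. Since $\mathcal R(C^\gamma)\subseteq\mathcal R(C^\beta)$, we may write $r^*=C^\beta w$ with $w\in\mathcal H$. Then, for all $n\ge1$ and $\lambda>0$,*

$$\left(\mathbb E\|\widehat r-r^*\|^2\right)^{1/2}\le\frac{a+b\|r^*\|}{\lambda\sqrt n}+\lambda^\beta\|w\|.\tag{5}$$

*In particular, if $\lambda\asymp n^{-\max\left\{\frac14,\frac1{2(\gamma+1)}\right\}}$, then*

$$\|\widehat r-r^*\|=O_{\mathrm P}\!\left(n^{-\min\left\{\frac14,\frac{\gamma}{2(\gamma+1)}\right\}}\right).\tag{6}$$

Appendix A contains the proof. It rests on the observation that the two terms in braces in (4) add up to $\widehat\xi-\widehat Cf-\lambda f$. This is already a centered sample mean, and its variance is no harder to bound than that of the first term alone.

**Remark 2.** Compared with Section 3.2, the proof does without the operator forms of the objectives, the operator $\widehat C$ and its resolvent, the Hilbert–Schmidt estimate, and the separability and compactness checks. The imported proposition is replaced by one scalar inequality. Assumption (A) is not used either. The theorem therefore also holds on open domains such as $\mathbb R^D$, where (2) is given by Steinwart and Christmann (2008, Lemma 4.34 and Corollary 4.36).

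**Remark 3.** The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. Sasaki et al. write the choice of $\lambda$ with $O(\cdot)$, but their proof uses the exact order. Appendix B shows that this reading is necessary.

## 4 Conclusion

We gave a short proof of the convergence rate of LSDDR for all derivative orders and all $\gamma>0$. Centering at the regularized population solution reduces the sampling error to one sample mean, whose second moment is bounded directly by Assumption (D). The rate is unchanged, but it now holds in mean square, with explicit constants and without compactness of the domain.

## Appendix A. Proof of Theorem 1

**Proof.** Let $f:=(C+\lambda I)^{-1}Cr^*$, so that $r^*-f=\lambda(C+\lambda I)^{-1}C^\beta w$. For $t\ge0$, both $t$ and $t^\beta\lambda^{1-\beta}$ are at most $t+\lambda$. Applying (3) to $t/(t+\lambda)$ and to $\lambda t^\beta/(t+\lambda)$ therefore gives

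$$\|f\|\le\|r^*\|,\qquad\|r^*-f\|\le\lambda^\beta\|w\|.\tag{7}$$

Let $\overline W$ be the average of the i.i.d. vectors $W_i:=d_{x_i}-f(x_i)k_{x_i}$. Since $\partial_jp=r^*p$, Assumption (C) says that $\mathbb E[d_x]=Cr^*$. Also, $\|W_i\|\le\|d_{x_i}\|+\|r^*\|\,\|k_{x_i}\|^2$ by (2) and (7). Hence

$$\mathbb E[W_i]=Cr^*-Cf=\lambda f,\qquad\left(\mathbb E\|W_i\|^2\right)^{1/2}\le a+b\|r^*\|.\tag{8}$$

The derivative of the objective in (1) at $\widehat r$ vanishes in every direction $h\in\mathcal H$. By (2), this means

$$\frac1n\sum_{i=1}^n\widehat r(x_i)h(x_i)+\lambda\langle\widehat r,h\rangle=\frac1n\sum_{i=1}^n\langle d_{x_i},h\rangle.\tag{9}$$

Take $h=\widehat r-f$, substitute $\widehat r=f+h$, and move the terms containing $f$ to the right:

$$\frac1n\sum_{i=1}^nh(x_i)^2+\lambda\|h\|^2=\langle\overline W-\lambda f,\,h\rangle.$$

The sum of squares is non-negative, so the Cauchy–Schwarz inequality gives $\lambda\|\widehat r-f\|\le\|\overline W-\lambda f\|$. By (8), the independent vectors $W_i-\lambda f$ are centered, so their cross terms have zero expectation. Thus

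$$\lambda^2\,\mathbb E\|\widehat r-f\|^2\le\mathbb E\|\overline W-\lambda f\|^2=\frac{\mathbb E\|W_1\|^2-\|\lambda f\|^2}{n}\le\frac{(a+b\|r^*\|)^2}{n}.$$

Together with (7) and the triangle inequality, this proves (5).

The stated choice of $\lambda$ is $\lambda\asymp n^{-1/(2(\beta+1))}$, which makes both terms in (5) $O(n^{-\beta/(2(\beta+1))})$. Since $\frac{\beta}{2(\beta+1)}=\min\left\{\frac14,\frac{\gamma}{2(\gamma+1)}\right\}$, Markov's inequality gives (6). ∎

## Appendix B. The Order of the Regularization Parameter

This appendix justifies Remark 3 and is not needed for Theorem 1. We show that an upper bound on $\lambda$ alone does not even ensure consistency.

Let $D=j=1$, let $p$ be uniform on $\mathcal X=[0,2\pi]$, and let

$$k(x,y)=\sum_{m\ge0}2^{-m}\cos\big(m(x-y)\big).$$

Assumptions (A), (B) and (D) are immediate. Both sides of (C) vanish, because $p'=0$ and $k$ is periodic. Moreover, $r^*=0$ lies in every $\mathcal R(C^\gamma)$.

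The space $\mathcal H$ contains all trigonometric polynomials, including

$$h(x)=\sin(x-x_1)\prod_{i=2}^n\big(1-\cos(x-x_i)\big).$$

This function vanishes at every sample, $h'(x_i)=0$ for $i\ge2$, and $h'(x_1)>0$ almost surely. Hence (9) reads $\lambda\langle\widehat r,h\rangle=-h'(x_1)/n$, which implies

$$\|\widehat r-r^*\|\ge\frac{T_n}{\lambda},\qquad T_n:=\frac{h'(x_1)}{n\|h\|}.$$

The variable $T_n$ is almost surely positive and does not depend on $\lambda$. Choose $\lambda$ to be the smaller of $1/n$ and a median of $T_n$. Then $\lambda=O(n^{-1})$, yet $\|\widehat r-r^*\|\ge1$ with probability at least $1/2$ for every $n$.
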